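\documentclass[11pt]{article}
\usepackage{natbib,amsthm,amssymb,amsmath,bm,times}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Nor}{\mathrm{N}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bth}{{\bm\theta}}
\newcommand{\bet}{{\bm\eta}}
\newcommand{\bb}{{\bm\beta}}
\newcommand{\bg}{{\bm\gamma}}
\newcommand{\bS}{{\bm\Sigma}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\title{\textbf{A short proof of the Bernstein-von Mises theorems for higher order
ordinary differential equation models}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
When a regression function is specified only through a higher order ordinary differential
equation, a posterior distribution for its parameters can be built from a Runge-Kutta
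likelihood, or induced from a spline posterior by minimizing one of two distances. Bhaumik and
Ghosal obtained a Bernstein-von Mises theorem in total variation for each of these three methods,
allowing both the equation and the error distribution to be misspecified. We give short
self-contained proofs of all three. The first follows from dominated convergence. The other two
are cases of a single statement, which follows from one mean value expansion and the fact that a
Lipschitz map with constant near one can hardly increase volume. The argument also supplies the
passage from linearization to total variation, and it allows a wider range for the number of knots.
\end{abstract}

\section{Introduction}
Suppose that noisy values of a curve on $[0,1]$ are observed, and that the curve is modeled as
the solution $f_\bth$ of an ordinary differential equation (ODE) of order $q$,
\begin{equation}\label{ode}
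F\bigl(t,f_\bth(t),f_\bth^{(1)}(t),\ldots,f_\bth^{(q)}(t),\bth\bigr)=0,
\end{equation}
with $F$ known and smooth and $\bth\in\bm\Theta\subset\mathbb R^p$ unknown. The van der Pol
equation $f''-\theta(1-f^2)f'+f=0$ is a typical case in which $f_\bth$ has no closed form.

\citet{BGhigher} studied three posterior distributions for $\bth$. The Runge-Kutta sieve Bayesian
method (RKSB) puts a numerical solution into the likelihood. The Runge-Kutta two-step Bayesian
method (RKTB) draws a curve from a spline posterior and finds the nearest numerical solution. The
two-step method draws the same curve and finds the parameter for which it comes closest to
satisfying \eqref{ode}. Their main result is a Bernstein-von Mises theorem in total variation for
each method. First order equations are treated in \citet{BGtwo,BGeff}, and partial differential
equations in \citet{BSG}. The three proofs for \eqref{ode} are separate. They call for analogues of
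eleven lemmas from the two first order papers, and rest on the theory of misspecified posteriors of
\citet{KV} and the spline asymptotics of \citet{ZSW}.

In this paper we derive the three theorems from the textbook facts listed in
Section~\ref{notation}. For RKSB, one identity for the Gaussian likelihood disposes of everything
outside a fixed ball, and dominated convergence handles the ball. No tests or preliminary
contraction rates are needed. Next, RKTB is just the two-step method for the equation
$f-f_\bth=0$ of order zero, up to numerical error, so one proof covers both. In that proof we
expand the difference of two estimating equations and use the expansion twice. Comparing a
posterior draw with the truth linearizes $\bth$. Comparing two posterior draws shows that the
standardized parameter is nearly an isometric function of a $p$-dimensional normal vector, and
this gives convergence in total variation. The earlier proofs go directly from linearization to
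total variation, a step that needs justification (Remark~\ref{example}).

Several of the ideas are old. The argument for RKSB is Laplace's method, as in \citet{Walker}. Our
version is closest to that of \citet{Miller}, whose theorems assume a cubic remainder bound that
we do not have. Linearizing the estimating equation and integrating by parts is the approach of
\citet{Brunel} and \citet{GK}, also followed by Bhaumik and Ghosal. The second moment bound for
the Gram matrix is standard in series regression \citep{Newey}. Conditioning on all but finitely
many Gaussian coordinates is the stratification method \citep{DLS}. \citet{Davydov} and
\citet{ABP} showed that convergence of maps together with their derivatives yields convergence of
the image measures in variation, and \citet{KZ} give quantitative results on Gaussian spaces.
Lemma~\ref{tv} below is an elementary statement of that kind. None of these results is assumed.

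Section~\ref{notation} fixes the notation and Section~\ref{rk} treats the numerical solution.
Sections~\ref{model} and~\ref{method} describe the model and the methods. The results are stated
in Section~\ref{results} and proved in Section~\ref{proofs}.

\section{Notations and preliminaries}\label{notation}
We write $\|\cdot\|$ for the Euclidean and operator norms. For functions on $[0,1]$,
$\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the $L_2$ and supremum norms, and
$\|f\|_w^2=\int f^2w$. Integrals without limits are over $[0,1]$. Dots denote derivatives in the
parameter, with $\dot f_\bth$ a row vector, and $D_{\bm y}$ is the Jacobian in $\bm y$. The
relations $a_n\ll b_n$ and $a_n\lesssim b_n$ mean $a_n=o(b_n)$ and $a_n=O(b_n)$, and $\asymp$
means $\lesssim$ in both directions. The true law of an observation is $P_0$, the empirical
measure is $\mathbb P_n$, and $\mathbb G_n=\sqrt n(\mathbb P_n-P_0)$. The law of $\bm U$ is
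$\mathcal L(\bm U)$. For probability measures,
$\|P-P'\|_{TV}=\sup_B|P(B)-P'(B)|=\sup_B\{P(B)-P'(B)\}$ over Borel sets $B$.

Apart from calculus and the classical limit theorems, we use the following three facts.

\emph{Splines} (\citealp[Chapters IX--XII]{deBoor}; \citealp[Chapters 4 and 6]{Schumaker}).
Divide $[0,1]$ by simple knots into $k$ intervals whose lengths have bounded ratios. Let
$\bm N=(N_1,\ldots,N_{k+m-1})^T$ be the B-splines of order $m\ge2$. They lie in $C^{m-2}$, are
nonnegative and sum to one, so that $\|\bm N(t)\|\le1$. For $0\le j\le m-2$, uniformly in $\bb$,
\begin{equation}\label{stable}
\|\bb^T\bm N\|_2\asymp k^{-1/2}\|\bb\|,\qquad
\|\bb^T\bm N^{(j)}\|_2\lesssim k^{j-1/2}\|\bb\|,\qquad
\|\bb^T\bm N^{(j)}\|_\infty\lesssim k^{j}\|\bb\|.
\end{equation}
For $f_0\in C^m([0,1])$ there is $\bb_0$, depending on the knots, such that
\begin{equation}\label{approx}
\|f_0^{(j)}-\bb_0^T\bm N^{(j)}\|_\infty\lesssim k^{j-m},\qquad 0\le j\le m-2.
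\end{equation}

\emph{Uniform strong law} \citep{Jennrich}. If $\varphi_\bth$ is continuous in $\bth$ on a compact
set and $P_0\sup_\bth|\varphi_\bth|<\infty$, then
$\sup_\bth|(\mathbb P_n-P_0)\varphi_\bth|\to0$ almost surely.

\emph{Volume} \citep[Sections 2.2 and 2.4]{EG}. A map from a subset of $\mathbb R^p$ into
$\mathbb R^p$ with Lipschitz constant $L$ multiplies outer Lebesgue measure by at most $L^p$.

\section{Preliminaries of Runge-Kutta method for higher order ODE}\label{rk}
For the two Runge-Kutta methods, \eqref{ode} has the form $f^{(q)}=H(t,f,\ldots,f^{(q-1)},\bth)$
with given initial values, and the solution exists on $[0,1]$ for each $\bth$ in the compact set
$\bm\Theta$. We take $H$ to be twice continuously differentiable, so that $f_\bth(t)$,
$\dot f_\bth(t)$ and $\ddot f_\bth(t)$ are continuous in $(t,\bth)$. The vector
$\bm x=(t,f,\ldots,f^{(q-1)},\bth)$ solves an autonomous system $\bm x'=\bm v(\bm x)$. The scheme
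of \citet[page 169]{Henrici} used by \citet{BGhigher}, with step $\tau=1/r_n$, can be written as
\[
\bm x_{j+1}=\bm x_j+\tau\bm\Phi(\bm x_j,\tau),\qquad \bm x_0=\bm x(0),\qquad
\bm\Phi(\cdot,0)=\bm v.
\]
Here $\bm\Phi$ is composed of $H$ and polynomials, so it is twice continuously differentiable.
Nothing else about the scheme matters. Constant or linear interpolation between grid points gives
the numerical solution $f_{\bth,r_n}$. Throughout, $r_n\gg\sqrt n$.

\begin{lemma}\label{rklemma}
Uniformly in $t\in[0,1]$ and $\bth\in\bm\Theta$,
\begin{gather}
f_{\bth,r_n}(t)-f_\bth(t)=O(r_n^{-1}),\qquad
\dot f_{\bth,r_n}(t)-\dot f_\bth(t)=O(r_n^{-1}),\label{rk1}\\
\ddot f_{\bth,r_n}(t)-\ddot f_\bth(t)=o(1).\label{rk2}
\end{gather}
\end{lemma}

\section{Model description and prior specification}\label{model}
The data $\bm X=(X_1,\ldots,X_n)^T$ and $\bm Y=(Y_1,\ldots,Y_n)^T$ satisfy
\[
Y_i=f_0(X_i)+\varepsilon_i,\qquad i=1,\ldots,n,
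\]
where $f_0\in C^m([0,1])$ need not solve \eqref{ode}. The $X_i$ are i.i.d.\ with density $g$ on
$[0,1]$. The errors are i.i.d.\ and independent of $\bm X$, with mean zero, variance
$\sigma_0^2>0$ and finite fourth moment. The working error distribution is $\Nor(0,\sigma^2)$, and
$\sigma^2$ has an inverse gamma prior with shape $a$ and scale $b$.

We make explicit some conventions that are tacit in \citet{BGhigher}. The target $\bth_0$ is an
interior point of $\bm\Theta$, as their first order conditions require. Minimizers are chosen
measurably, but otherwise arbitrarily. For the two spline methods, the knots are as in
Section~\ref{notation} and $g$ is bounded away from zero and infinity; both follow from the
conditions of \citet{ZSW}. Finally, their requirement that $F$ be sufficiently smooth is given a
precise form in Sections~\ref{rk} and~\ref{ts}.

\section{Methodology}\label{method}
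\subsection{Runge-Kutta Sieve Bayesian Method (RKSB)}
Let $\bg=(\bth,\sigma^2)$. Up to a term free of $\bg$, the working log-likelihood of one
observation is
\[
\ell_{\bg}(x,y)=-\tfrac12\log\sigma^2-(y-f_\bth(x))^2/(2\sigma^2),
\]
and $\ell_{\bg,n}$ is the same expression with $f_{\bth,r_n}$ in place of $f_\bth$. Assume that
$P_0\ell_\bg$ has a unique maximizer $\bg_0=(\bth_0,\sigma_*^2)$. Equivalently, $\bth_0$ is the
unique minimizer of $Q(\bth)=\sigma_0^2+\|f_0-f_\bth\|_g^2$, and $\sigma_*^2=Q(\bth_0)$. Assume
also that
\begin{equation}\label{V}
\bm V=\tfrac12\ddot Q(\bth_0)
=\int\bigl\{\dot f_{\bth_0}^T\dot f_{\bth_0}-\ddot f_{\bth_0}(f_0-f_{\bth_0})\bigr\}g
\end{equation}
is positive definite. Under the prior $\Pi$, the parameter $\bth$ is independent of $\sigma^2$ and
has a positive continuous density near $\bth_0$. The posterior $\Pi_n$ is proportional to
$\exp(n\mathbb P_n\ell_{\bg,n})\,\Pi(d\bg)$.

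\subsection{Runge-Kutta Two-step Bayesian Method (RKTB)}
The regression function is modeled as $f=\bb^T\bm N$ with $k=k_n$. Let $\bm X_n$ have rows
$\bm N(X_i)^T$, and put
\[
\lambda=k_n/n^2,\quad \bm S=\bm X_n^T\bm X_n,\quad \bm S_\lambda=\bm S+\lambda\bm I,\quad
\hat\bb=\bm S^{-1}\bm X_n^T\bm Y,\quad \tilde\bb=\bm S_\lambda^{-1}\bm X_n^T\bm Y.
\]
We shall see that $\bm S$ is invertible with probability tending to one. The prior is
$\bb\mid\sigma\sim\Nor(\bm0,\sigma^2\lambda^{-1}\bm I)$. By conjugacy, given the data,
\begin{equation}\label{post}
\bb\mid\sigma\sim\Nor(\tilde\bb,\sigma^2\bm S_\lambda^{-1}),\qquad
(b+R_n/2)/\sigma^2\sim\mathrm{Gamma}(a+n/2,1),
\end{equation}
where $R_n=\min_\bb\{\|\bm Y-\bm X_n\bb\|^2+\lambda\|\bb\|^2\}$. The posterior $\Pi_n^*$ is the
induced law of a minimizer $\bth$ of $\bet\mapsto\|f-f_{\bet,r_n}\|_g$ over $\bm\Theta$. The
target $\bth_0$ minimizes $\|f_0-f_\bet\|_g$. It is assumed to be well separated, meaning that the
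infimum outside any neighborhood of $\bth_0$ exceeds the minimum.

\subsection{Two-step Bayesian Method}\label{ts}
Draw $f=\bb^T\bm N$ from \eqref{post}, and let $\bm h=(f,\ldots,f^{(q)})^T$ and
$\bm h_0=(f_0,\ldots,f_0^{(q)})^T$. Fix a nonnegative $w\in C^q([0,1])$ with
$w^{(j)}(0)=w^{(j)}(1)=0$ for $j<q$. The posterior $\Pi_n^{**}$ is the law of a minimizer $\bth$
of $\bet\mapsto\|F(\cdot,\bm h,\bet)\|_w$ over $\bm\Theta$. The target $\bth_0$ is the minimizer
of $\|F(\cdot,\bm h_0,\bet)\|_w$, again assumed to be well separated.

Write $\bm\Psi(t,\bm y,\bet)=F(t,\bm y,\bet)\,(D_\bet F(t,\bm y,\bet))^T$. The smoothness that we
use is the following.
\begin{itemize}
\item[(a)] $F$, $D_\bet F$, $D_\bet\bm\Psi$ and $D_{\bm y}\bm\Psi$ are continuous, and
$D_{\bm y}\bm\Psi$ is locally Lipschitz in $(\bm y,\bet)$, uniformly in $t$.
\item[(b)] The columns $\bm c_0(t),\ldots,\bm c_q(t)$ of $D_{\bm y}\bm\Psi(t,\bm h_0(t),\bth_0)$
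belong to $C^q([0,1])$.
\end{itemize}
Both hold when $F\in C^{q+2}$ and $m\ge2q$.

\section{Main results}\label{results}
Each theorem is stated under the assumptions made above for its method.

\subsection{RKSB}
\begin{theorem}\label{T1}
Let $\bS=\operatorname{diag}(\sigma_*^2\bm V^{-1},2\sigma_*^4)$ and
$\bm\mu_n=\bS\,\mathbb G_n\dot\ell_{\bg_0,n}$, the score being a column vector. Then
\[
\bigl\|\Pi_n\bigl(\sqrt n(\bg-\bg_0)\in\cdot\mid\bm X,\bm Y\bigr)
-\Nor(\bm\mu_n,\bS)\bigr\|_{TV}=o_{P_0}(1).
\]
Moreover $\bm\mu_n=O_{P_0}(1)$, so the posterior contracts at $\bg_0$ at the rate $n^{-1/2}$.
\end{theorem}

\subsection{RKTB}
For a bounded function $\bm A:[0,1]\to\mathbb R^p$, put $\bm H_n=\int\bm N\bm A^T$ and
\begin{equation}\label{center}
\bm\mu_n(\bm A)=\sqrt n\Bigl(\bm H_n^T\hat\bb-\int\bm Af_0\Bigr),\qquad
\bS_n(\bm A)=n\bm H_n^T\bm S^{-1}\bm H_n.
\end{equation}

\begin{theorem}\label{T2}
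Suppose that the matrix $\bm V$ in \eqref{V} is nonsingular, let
$\bm C=\bm V^{-1}\dot f_{\bth_0}^T$, and suppose that $\int\bm C\bm C^Tg$ is nonsingular. Put
$\bm\mu_n^*=\bm\mu_n(\bm Cg)$ and $\bS_n^*=\bS_n(\bm Cg)$. If $m\ge2$ and
$n^{1/(2m)}\ll k_n\ll n^{1/2}$, then
\[
\bigl\|\Pi_n^*\bigl(\sqrt n(\bth-\bth_0)\in\cdot\mid\bm X,\bm Y\bigr)
-\Nor(\bm\mu_n^*,\sigma_0^2\bS_n^*)\bigr\|_{TV}=o_{P_0}(1).
\]
\end{theorem}

\begin{corollary}\label{eff}
Let $f_0=f_{\bth_0}$ and let the errors be normal. For RKSB and RKTB, the coordinatewise
posterior median $\check\bth_n$ is asymptotically efficient:
$\sqrt n(\check\bth_n-\bth_0)$ converges in law to $\Nor(\bm0,\sigma_0^2\bm V^{-1})$, and
$\sigma_0^{-2}\bm V$ is the Fisher information.
\end{corollary}

\subsection{Two-step Bayesian Method}
\begin{theorem}\label{T3}
Suppose that $\bm M=\int D_\bet\bm\Psi(\cdot,\bm h_0,\bth_0)\,w$ is nonsingular, let
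\[
\bm A=-\bm M^{-1}\sum_{j=0}^q(-1)^j(\bm c_jw)^{(j)},
\]
and suppose that $\int\bm A\bm A^Tg$ is nonsingular. Put $\bm\mu_n^{**}=\bm\mu_n(\bm A)$ and
$\bS_n^{**}=\bS_n(\bm A)$. If $m\ge2q+2$ and $n^{1/(2m)}\ll k_n\ll n^{1/(4q+2)}$, then
\[
\bigl\|\Pi_n^{**}\bigl(\sqrt n(\bth-\bth_0)\in\cdot\mid\bm X,\bm Y\bigr)
-\Nor(\bm\mu_n^{**},\sigma_0^2\bS_n^{**})\bigr\|_{TV}=o_{P_0}(1).
\]
\end{theorem}

\begin{remark}
These are Theorems 1--3 of \citet{BGhigher}, with the same centers and dispersion matrices. That
paper requires $m\ge3$ and $k_n\ll n^{1/4}$ in Theorem~\ref{T2}, and $m>2q+2$ and
$k_n\ll n^{1/(4q+4)}$ in Theorem~\ref{T3}. For RKTB with $q=1$, the bound $k_n\ll n^{1/2}$ appears
in \citet{BGeff}. Our proof shows that the centers and dispersion matrices are stochastically
bounded, so both posteriors contract at the rate $n^{-1/2}$.
\end{remark}

Total variation enters the proof of Theorems~\ref{T2} and~\ref{T3} through the next lemma. It
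asks for neither differentiability nor surjectivity, which makes it easy to apply to an arbitrary
minimizer.

\begin{lemma}\label{tv}
Let $\bm Z\sim\Nor(\bm0,\bm I_p)$, let $T:\mathbb R^p\to\mathbb R^p$ and $E\subseteq\mathbb R^p$
be Borel, and let $\epsilon>0$. Suppose that for all $\bm z_1,\bm z_2\in E$,
\[
\|T(\bm z_1)\|^2\le\|\bm z_1\|^2+2\epsilon,\qquad
\|\bm z_1-\bm z_2\|\le e^\epsilon\|T(\bm z_1)-T(\bm z_2)\|.
\]
Then $\|\mathcal L(T(\bm Z))-\mathcal L(\bm Z)\|_{TV}\le P(\bm Z\notin E)+(p+1)\epsilon$.
\end{lemma}

\begin{remark}\label{example}
Linearization alone does not give convergence in total variation, and \eqref{rk1} alone does not
suffice for Theorem~\ref{T2}. Take $g=1$, $\bm\Theta=[-1,1]$, orthonormal polynomials $e_1,e_2$,
$f_\theta=\theta e_1$ and $f_0=e_2$, so that $\theta_0=0$. In place of the numerical solution use
$\theta e_1+r_n^{-3}\cos(r_n^2\theta)e_2$, which satisfies \eqref{rk1} but not \eqref{rk2}. The
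first order condition gives the expected linearization $\theta=\int fe_1+O_P(r_n^{-1})$. But
$\int fe_2\to1$ in probability, so the second order condition forces
$\cos(r_n^2\theta)\ge-3/r_n$ with probability tending to one. Under the normal approximation the
probability of this event tends to $1/2$.
\end{remark}

\section{Proofs}\label{proofs}

\begin{proof}[Proof of Lemma~\ref{rklemma}]
This is the usual convergence proof for one-step methods. Let $\partial$ be a partial derivative
in $\bth$ of order $l\in\{0,1,2\}$, and let $e_j=\|\partial\bm x_j-\partial\bm x(j\tau)\|$. Then
$e_0=0$ and
\[
e_{j+1}\le e_j+\tau\sup_{j\tau\le t\le(j+1)\tau}
\bigl\|\partial[\bm\Phi(\bm x_j,\tau)]-\partial[\bm\Phi(\bm x(t),0)]\bigr\|.
\]
On a compact neighborhood of the exact trajectories, $\bm\Phi$ and $D_{\bm x}\bm\Phi$ are
Lipschitz in $(\bm x,\tau)$ and $D_{\bm x}^2\bm\Phi$ is uniformly continuous. Also
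$\partial\bm x(t)$ is bounded and Lipschitz in $t$. For $l\ge1$ the chain rule expresses
$\partial[\bm\Phi]$ as $D_{\bm x}\bm\Phi\,\partial\bm x$ plus, when $l=2$, the form
$D_{\bm x}^2\bm\Phi$ evaluated at two first derivatives of $\bm x$. Take $l=0,1,2$ in turn, using
the conclusion for the smaller values of $l$. The supremum is then at most $Ce_j+\kappa_n$,
uniformly in $\bth$, with $\kappa_n=O(\tau)$ for $l\le1$ and $\kappa_n=o(1)$ for $l=2$. By
induction, $e_j\le j\tau(1+C\tau)^j\kappa_n\le e^C\kappa_n$ for $j\le r_n$. For $l=0$ the same
induction keeps $\bm x_j$ in the neighborhood when $n$ is large. Interpolation adds $O(\tau)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
Let $Q_n(\bth)=\mathbb P_n(Y-f_\bth(X))^2$ and
$\tilde Q_n(\bth)=\mathbb P_n(Y-f_{\bth,r_n}(X))^2$. Put
$K(\bg)=\frac12\{\log\sigma^2+Q(\bth)/\sigma^2\}$, and define $K_n$ and $\tilde K_n$ in the same
way from $Q_n$ and $\tilde Q_n$. Direct differentiation gives $\dot K(\bg_0)=\bm0$ and
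$\ddot K(\bg_0)=\bS^{-1}$.

Almost surely, $Q_n\to Q$ uniformly with two derivatives, by the uniform strong law, and
$\tilde Q_n-Q_n$ and its gradient are uniformly $O(r_n^{-1})$, by \eqref{rk1}. Fix such a data
sequence. If $\hat\bth_n$ minimizes $Q_n$, then $\hat\bg_n=(\hat\bth_n,Q_n(\hat\bth_n))\to\bg_0$,
and eventually $\dot K_n(\hat\bg_n)=\bm0$. The posterior is proportional to
\[
\nu_n(d\bg)=n^{(p+1)/2}e^{-\Delta_n(\bg)}\,\Pi(d\bg),\qquad
\Delta_n(\bg)=n\{\tilde K_n(\bg)-\tilde K_n(\hat\bg_n)\}.
\]

Choose a closed ball $\mathcal B$ around $\bg_0$ on which $\ddot K$ is positive definite and $\Pi$
has a continuous density $\pi$. For $\bg=\hat\bg_n+\bm u/\sqrt n\in\mathcal B$, Taylor's theorem
for $K_n$ and the gradient bound for $\tilde K_n-K_n$ give
\[
\Delta_n(\bg)=\tfrac12\bm u^T\ddot K_n(\bar\bg)\bm u+O(\sqrt n/r_n)\|\bm u\|,
\]
with $\bar\bg$ between $\hat\bg_n$ and $\bg$. This tends to $\frac12\bm u^T\bS^{-1}\bm u$ for
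fixed $\bm u$, and for large $n$ it is at least $c\|\bm u\|^2-\|\bm u\|$, with a constant $c>0$.
By dominated convergence, the density of $\nu_n$ on $\mathcal B$ in the coordinate $\bm u$, which
is $\pi(\bg)e^{-\Delta_n(\bg)}$, converges in $L_1(\mathbb R^{p+1})$ to
$\pi(\bg_0)\exp(-\bm u^T\bS^{-1}\bm u/2)$.

Outside $\mathcal B$ we use the identity
\[
2\{\tilde K_n(\bg)-K(\bg_0)\}
=\log\frac{\tilde Q_n(\bth)}{Q(\bth_0)}+\psi\Bigl(\frac{\tilde Q_n(\bth)}{\sigma^2}\Bigr),
\qquad \psi(x)=x-1-\log x\ge0.
\]
The first term on the right is $\log\{Q(\bth)/Q(\bth_0)\}+o(1)$, uniformly. So along any
subsequence and points for which the left side is at most $o(1)$, both terms tend to zero. This
forces $\bth\to\bth_0$ and then $\sigma^2\to\sigma_*^2$. Since
$\tilde K_n(\hat\bg_n)\to K(\bg_0)$, there is $\delta>0$ such that eventually
$\Delta_n\ge\delta n$ off $\mathcal B$. Hence
$\nu_n(\mathcal B^c)\le n^{(p+1)/2}e^{-\delta n}\to0$. After normalization, the posterior law of
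$\sqrt n(\bg-\hat\bg_n)$ therefore tends to $\Nor(\bm0,\bS)$ in total variation, almost surely.

It remains to identify the center. From $\dot K_n(\hat\bg_n)=\bm0$ we get
\[
(\bS^{-1}+o(1))\sqrt n(\hat\bg_n-\bg_0)=-\sqrt n\,\dot K_n(\bg_0)
=\mathbb G_n\dot\ell_{\bg_0}=O_{P_0}(1).
\]
By \eqref{rk1}, $\mathbb G_n(\dot\ell_{\bg_0,n}-\dot\ell_{\bg_0})$ has second moment
$O(r_n^{-2})$. Thus $\sqrt n(\hat\bg_n-\bg_0)=\bm\mu_n+o_{P_0}(1)$, and a vanishing shift of a
normal law with dispersion $\bS$ is negligible in total variation.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{tv}]
On $E$ the map $T$ is injective and its inverse has Lipschitz constant $e^\epsilon$. So the image
under $T$ of Lebesgue measure on $E$ is at most $e^{p\epsilon}$ times Lebesgue measure. The
standard normal density $\phi$ satisfies $\phi(\bm z)\le e^\epsilon\phi(T(\bm z))$ on $E$. Hence,
for every Borel set $B$,
\[
P(\bm Z\in E,\ T(\bm Z)\in B)\le e^\epsilon\int_{E\cap T^{-1}B}\phi(T(\bm z))\,d\bm z
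\le e^{(p+1)\epsilon}P(\bm Z\in B).
\]
Therefore $P(T(\bm Z)\in B)-P(\bm Z\in B)\le P(\bm Z\notin E)+1-e^{-(p+1)\epsilon}$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{T2} and~\ref{T3}]
\emph{Step 1: a common form.}
For the two-step method put $d=q$ and $F_n=F_\infty=F$. For RKTB put $d=0$, $w=g$, $\bm M=\bm V$,
$\bm A=\bm Cg$ and
\[
F_n(t,y,\bet)=y-f_{\bet,r_n}(t),\qquad F_\infty(t,y,\bet)=y-f_\bet(t).
\]
Write $k=k_n$ and $\bm h=(f,\ldots,f^{(d)})^T$, and let $\bm h_i$ correspond in the same way to a
function $f_i$. In both cases $\bth$ minimizes $\|F_n(\cdot,\bm h,\bet)\|_w$, the point $\bth_0$
is the well separated minimizer of $\|F_\infty(\cdot,\bm h_0,\bet)\|_w$, and
\begin{equation}\label{rates}
d\le m-2,\qquad k^{-m}\ll n^{-1/2},\qquad k^{2d+1}\ll n^{1/2}.
\end{equation}
Let $\bm\Psi_n=F_n\,(D_\bet F_n)^T$ for $n\le\infty$. Then $F_\infty$ and $\bm\Psi_\infty$ satisfy
(a) of Section~\ref{ts}, and $\bm M=\int D_\bet\bm\Psi_\infty(\cdot,\bm h_0,\bth_0)w$. By
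Lemma~\ref{rklemma}, uniformly in $t$, $\bet$ and bounded $\bm y$,
\begin{equation}\label{close}
F_n-F_\infty,\ \ \bm\Psi_n-\bm\Psi_\infty,\ \ D_{\bm y}(\bm\Psi_n-\bm\Psi_\infty)
\ \text{ are }o(n^{-1/2}),\qquad D_\bet(\bm\Psi_n-\bm\Psi_\infty)=o(1).
\end{equation}
For every $f\in C^d([0,1])$,
\begin{equation}\label{parts}
\bm M^{-1}\int D_{\bm y}\bm\Psi_\infty(\cdot,\bm h_0,\bth_0)\,\bm h\,w=-\int\bm Af.
\end{equation}
For RKTB this is the definition of $\bm A$. For the two-step method it is integration by parts,
the boundary terms vanishing by the choice of $w$. In both cases $\bm A$ is bounded and its
components are linearly independent in $L_2$. Abbreviate the quantities in \eqref{center} to
$\bm\mu_n$ and $\bS_n$. We must show that the posterior law of
\[
\bm U=\sigma_0^{-1}\bS_n^{-1/2}\{\sqrt n(\bth-\bth_0)-\bm\mu_n\}
\]
tends to $\Nor(\bm0,\bm I_p)$ in total variation, in probability.

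\medskip\noindent\emph{Step 2: fixing the design.}
By \eqref{stable}, the eigenvalues of $\bm\Omega=\int\bm N\bm N^Tg$ are of exact order $k^{-1}$.
Summing the variances of the entries gives
$\E\|\bm S/n-\bm\Omega\|^2\le n^{-1}\E\|\bm N(X_1)\|^4\le n^{-1}$. So, with probability at least
$1-k/\sqrt n\to1$,
\[
\|\bm S/n-\bm\Omega\|\le n^{-1/4}k^{-1/2}=o(k^{-1}).
\]
It is enough to prove the assertion conditionally on $\bm X$, along an arbitrary sequence of
designs with this property. Fix one. From now on $P$ and $\E$ refer to the joint law of $\bm Y$ and
a posterior draw $(\sigma,\bb)$.

As quadratic forms, $\bm S/n$ and $\bm S_\lambda/n$ both lie between $(1\pm o(1))\bm\Omega$. In
particular $\|\bm S_\lambda^{-1}\|\le\|\bm S^{-1}\|\lesssim k/n$. The matrix
$\bm H_n^T\bm\Omega^{-1}\bm H_n$ is the Gram matrix of the $L_2(g)$ projections of the components
of $\bm A/g$ on the spline space. These projections converge to those components, by
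\eqref{approx} and the density of smooth functions. Hence
\begin{equation}\label{sig}
\bS_n\ \text{ and }\ \tilde\bS_n:=n\bm H_n^T\bm S_\lambda^{-1}\bm H_n\ \text{ both tend to }\
\bS_\infty:=\int\bm A\bm A^T/g,
\end{equation}
which is positive definite.

\medskip\noindent\emph{Step 3: the linear model.}
By \eqref{stable} and \eqref{approx}, $\bm Y=\bm X_n\bb_0+\bm\rho+\bm\varepsilon$ with
$\|\bb_0\|\lesssim\sqrt k$ and $\|\bm\rho\|\lesssim\sqrt nk^{-m}\to0$. If $\bm P_X$ is the
projection on the column space of $\bm X_n$, then
\[
\|(\bm I-\bm P_X)(\bm\rho+\bm\varepsilon)\|^2\le R_n
\le\|\bm\rho+\bm\varepsilon\|^2+\lambda\|\bb_0\|^2,\qquad
\E\|\bm P_X\bm\varepsilon\|^2\lesssim k.
\]
So $R_n/n\to\sigma_0^2$ in probability, and $\sigma=\sigma_0+o_P(1)$ by \eqref{post}. Next,
\[
\E\|\hat\bb-\bb_0\|^2\le\|\bm S^{-1}\|\,\|\bm\rho\|^2+\sigma_0^2\tr\bm S^{-1}\lesssim k^2/n,\qquad
\E\|(\bb-\tilde\bb)/\sigma\|^2=\tr\bm S_\lambda^{-1}\lesssim k^2/n,
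\]
and $\tilde\bb-\hat\bb=-\lambda\bm S_\lambda^{-1}\hat\bb=o_P(n^{-1})$. Thus
$\|\bb-\bb_0\|=O_P(k/\sqrt n)$, and \eqref{stable}, \eqref{approx} and \eqref{rates} give
\begin{equation}\label{contract}
\|\bm h-\bm h_0\|_\infty=O_P(k^{d+1}/\sqrt n)=o_P(1),\qquad
\|\bm h-\bm h_0\|_2=O_P(k^{d+1/2}/\sqrt n)=o_P(n^{-1/4}).
\end{equation}
The matrix $\bm J_n=\sqrt n\bm H_n^T\bm S^{-1}\bm X_n^T$ satisfies $\bm J_n\bm J_n^T=\bS_n$, so
\begin{equation}\label{mu}
\bm\mu_n=\bm J_n(\bm\rho+\bm\varepsilon)+\sqrt n\int\bm A(\bb_0^T\bm N-f_0)
=\bm J_n\bm\varepsilon+o(1)=O_P(1).
\end{equation}

We now single out $p$ normal coordinates of $\bb$. Put
\[
\bm Z=\sigma^{-1}\tilde\bS_n^{-1/2}\sqrt n\,\bm H_n^T(\bb-\tilde\bb),\qquad
\bm L_n=\sqrt n\,\bm S_\lambda^{-1}\bm H_n\tilde\bS_n^{-1/2},\qquad
\bm W=(\bm Y,\ \sigma,\ \bb-\sigma\bm L_n\bm Z).
\]
Given $(\bm Y,\sigma)$, the pair $(\bb,\bm Z)$ is jointly normal, $\bm Z\sim\Nor(\bm0,\bm I_p)$
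and $\operatorname{Cov}(\bb,\bm Z)=\sigma\bm L_n$. Therefore $\bm Z$ is standard normal and
independent of $\bm W$. The variables $\bb$, $\bth$ and $\bm U$ are Borel functions of
$(\bm Z,\bm W)$. Since $\|\bm H_n\|=O(1)$ and $\tilde\bb-\hat\bb=o_P(n^{-1})$,
\begin{equation}\label{one}
\sqrt n\int\bm A(f-f_0)=\bm\mu_n+\sigma\tilde\bS_n^{1/2}\bm Z+o_P(1).
\end{equation}
Two values $\bm z_1,\bm z_2$ of $\bm Z$, with the same value of $\bm W$, give splines $f_1,f_2$
whose coefficients differ by $\sigma\bm L_n(\bm z_1-\bm z_2)$. From
$\bm L_n^T\bm S_\lambda\bm L_n=\bm I_p$ we have $\|\bm L_n\|\lesssim\sqrt{k/n}$. Hence, using
\eqref{stable},
\begin{equation}\label{two}
\sqrt n\int\bm A(f_1-f_2)=\sigma\tilde\bS_n^{1/2}(\bm z_1-\bm z_2),\qquad
\sqrt n\,\|\bm h_1-\bm h_2\|_2\lesssim\sigma k^d\|\bm z_1-\bm z_2\|.
\end{equation}

\medskip\noindent\emph{Step 4: the expansion.}
Let $\bm\Lambda_n(\bet,f)=\bm M^{-1}\int\bm\Psi_n(\cdot,\bm h,\bet)w$. Given a sequence
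$\delta_n\to0$, call a pair $(\bet,f)$ \emph{near} if $\|\bet-\bth_0\|$,
$\|\bm h-\bm h_0\|_\infty$ and $n^{1/4}\|\bm h-\bm h_0\|_2$ are all at most $\delta_n$. Uniformly
over near pairs $(\bet_1,f_1)$ and $(\bet_2,f_2)$ with $\|\bet_2-\bth_0\|\le n^{-1/4}$,
\begin{equation}\label{key}
\bm\Lambda_n(\bet_1,f_1)-\bm\Lambda_n(\bet_2,f_2)
=(\bm I_p+o(1))(\bet_1-\bet_2)-\int\bm A(f_1-f_2)+O\bigl(n^{-1/4}\|\bm h_1-\bm h_2\|_2\bigr).
\end{equation}
To see this, first move from $\bet_1$ to $\bet_2$ along a segment, with $f_1$ fixed. On that
segment $D_\bet\bm\Lambda_n=\bm I_p+o(1)$, by \eqref{close} and continuity. Then move from $f_1$
to $f_2$ along a segment, with $\bet_2$ fixed. On that segment
$D_{\bm y}\bm\Psi_n(\cdot,\bm h,\bet_2)$ is within $O(n^{-1/4})$ of
$D_{\bm y}\bm\Psi_\infty(\cdot,\bm h_0,\bth_0)$ in $L_2$, by \eqref{close} and the Lipschitz
property. The Cauchy-Schwarz inequality and \eqref{parts} give the last two terms of \eqref{key}.

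\medskip\noindent\emph{Step 5: comparing a draw with the truth.}
By \eqref{close} and \eqref{contract}, $\|F_n(\cdot,\bm h,\bet)\|_w$ tends to
$\|F_\infty(\cdot,\bm h_0,\bet)\|_w$ uniformly in $\bet$, in probability. As the minimum is well
separated, $\bth=\bth_0+o_P(1)$. So, if $\delta_n\to0$ slowly enough, the pair $(\bth,f)$ is near
with probability tending to one. When it is near and $n$ is large, $\bth$ is an interior
minimizer and $\bm\Lambda_n(\bth,f)=\bm0$. The first order condition at $\bth_0$ and \eqref{close}
give $\bm\Lambda_n(\bth_0,f_0)=o(n^{-1/2})$. Applying \eqref{key} to $(\bth,f)$ and
$(\bth_0,f_0)$, and then \eqref{one}, we obtain
\[
(\bm I_p+o_P(1))\sqrt n(\bth-\bth_0)=\bm\mu_n+\sigma\tilde\bS_n^{1/2}\bm Z+o_P(1).
\]
By \eqref{sig} and \eqref{mu}, it follows that $\sqrt n(\bth-\bth_0)=O_P(1)$ and
$\bm U=\bm Z+o_P(1)$.

\medskip\noindent\emph{Step 6: comparing two draws.}
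Let $E_n$ be the set of values of $(\bm Z,\bm W)$ for which $(\bth,f)$ is near and
\[
\|\bth-\bth_0\|\le n^{-1/4},\qquad|\sigma-\sigma_0|\le\delta_n,\qquad
\|\bm U\|^2\le\|\bm Z\|^2+\delta_n.
\]
By Steps 3 and 5, $P(E_n)\to1$ if $\delta_n\to0$ slowly enough. Take two points of $E_n$ with the
same value of $\bm W$, and mark the corresponding quantities by subscripts $1$ and $2$. For
$(\bth_1,f_1)$ and $(\bth_2,f_2)$ the left side of \eqref{key} is zero. So \eqref{two} gives
\[
(\bm I_p+o(1))\sqrt n(\bth_1-\bth_2)
=\sigma\tilde\bS_n^{1/2}(\bm z_1-\bm z_2)+O(k^dn^{-1/4})\|\bm z_1-\bm z_2\|.
\]
Since $k^d\ll n^{1/4}$, this says that
$\bm U_1-\bm U_2=\bm z_1-\bm z_2+o(1)\|\bm z_1-\bm z_2\|$, uniformly. For each value of $\bm W$,
Lemma~\ref{tv} therefore applies to the map $\bm Z\mapsto\bm U$ on the corresponding section of
$E_n$, with one and the same $\epsilon_n\to0$. As $\bm Y$ is a function of $\bm W$,
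\[
\E\|\mathcal L(\bm U\mid\bm Y)-\Nor(\bm0,\bm I_p)\|_{TV}
\le\E\|\mathcal L(\bm U\mid\bm W)-\Nor(\bm0,\bm I_p)\|_{TV}
\le P(E_n^c)+(p+1)\epsilon_n\to0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{eff}]
Here $\sigma_*=\sigma_0$ and $\bm V=\int\dot f_{\bth_0}^T\dot f_{\bth_0}g$, so the Fisher
information is $\sigma_0^{-2}\bm V$. By Theorems~\ref{T1} and~\ref{T2} and \eqref{sig},
$\sqrt n(\check\bth_n-\bth_0)$ is within $o_{P_0}(1)$ of the center of the approximating normal
law of $\sqrt n(\bth-\bth_0)$. For RKSB that center is
$n^{-1/2}\bm V^{-1}\sum_i\dot f_{\bth_0}(X_i)^T\varepsilon_i+o_{P_0}(1)$, and the central limit
theorem applies. For RKTB it is $\bm J_n\bm\varepsilon+o_{P_0}(1)$ by \eqref{mu}. Given the
design, $\bm J_n\bm\varepsilon\sim\Nor(\bm0,\sigma_0^2\bS_n^*)$, and
$\bS_n^*\to\int\bm C\bm C^Tg=\bm V^{-1}$ in probability by \eqref{sig}.
\end{proof}

\end{document}
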